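\documentclass{article}

\usepackage{mathtools,amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[title]{appendix}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\Haus}{\mathcal{H}_2}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
\textbf{\large Rounding the bounding boxes: a short proof of the polynomial complexity\\ of multilinear Gromov-Wasserstein approximation}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
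Multilinear Gromov-Wasserstein distances compare point clouds up to a group of transformations, and one of them tells a shape from its mirror image. Soubrier, Woollard, Warren and Dao Duc, who introduced them, proved that a sandwich algorithm approximates them in polynomial time when the dimension is fixed and the cost is concave. We give a short and elementary proof of this theorem, for the same algorithm and under the same hypotheses. We add a ball to the two polytopes that the algorithm maintains and follow the volume between the rounded sets. This bounds the number of iterations at accuracy $\epsilon$ in dimension $d$ by $O(\epsilon^{-(d^2-1)/2})$, the square root of the previous bound. With so few iterations, the polytopes can be handled by exhaustive search, and every exponent of $1/\epsilon$ in the theorem still decreases. The only result we quote is the running time of linear optimal transport.
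\end{abstract}

\section{Introduction}

A molecule and its mirror image can behave very differently, so it is useful to have a metric on point clouds that ignores rotations but detects reflections. Soubrier, Woollard, Warren and Dao Duc \cite{source} recently constructed such a metric. Evaluating it is a non-convex problem, and their main theorem says that this problem can nevertheless be solved globally, to any accuracy, in polynomial time. How much machinery does this guarantee require?

To state it, let $m$ be a multilinear $n$-form on $\R^d$, let $\mu,\nu$ be probability measures on $\R^d$ with at most $N$ atoms each, and let $\Pi(\mu,\nu)$ be the set of their couplings. The \emph{multilinear Gromov-Wasserstein} discrepancy is given by
\begin{equation}\label{eq:GW}
\GW_m(\mu,\nu)^2\coloneqq\min_{\pi\in\Pi(\mu,\nu)}\int\big(m(x_1,\dots,x_n)-m(y_1,\dots,y_n)\big)^2\,d\pi^{\otimes n}. \tag{$\GW_m$}
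\end{equation}
The chiral distance uses a weighted sum of two such integrals, for the inner product and the determinant. The objective depends on $\pi$ only through a matrix, which ranges over a polytope $P$ in dimension $D\coloneqq d^2$. Algorithm 2 of \cite{source} encloses $P$ between an inner and an outer polytope and refines them by Kamenev's sandwich rule \cite{kamenev96}. For a concave cost and bounded, non-degenerate marginals, Theorem 3 of \cite{source} states that it reaches additive error $\epsilon$ with
\begin{equation}\label{eq:old}
\text{time }O\big(N^3\ln(N)\,\epsilon^{-(D-1)}+\epsilon^{-2(D-1)(\lfloor D/2\rfloor+1)}\big),\qquad
\text{memory }O\big(N^2+\epsilon^{-(D-1)(\lfloor D/2\rfloor+1)}\big).
\end{equation}

The proof in \cite{source}, the only one we know of, has four parts. A ball of uniform radius is found inside $P$ using cyclical monotonicity, compactness in a space of measures, and a stability result proved by $\Gamma$-convergence. A volume estimate and a second compactness argument give a ball inside the first inner polytope. The convergence rate $k^{-1/(D-1)}$ after $k$ iterations is then imported from Lammel and K\"ufer \cite[Lemma 4.9]{lammel}. Lastly, the cost of an iteration is bounded with the Upper Bound Theorem, polytope duality, and an incremental data structure from \cite{ryner}.

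The best possible rate for approximating general convex bodies by polytopes is $k^{-2/(D-1)}$ \cite{dudley,bronshtein}. Sandwich algorithms are known to attain it in the plane \cite{rote} and for smooth bodies \cite{kamenev96,lammel}, but $P$ is neither planar nor smooth. Without smoothness, this rate has been obtained for certain one-sided methods by packing arguments \cite{kamenev99,ararat,alshahrani}. Our proof combines two existing ideas. Measuring the progress of an adaptive method by volume goes back to Kamenev (see \cite{kamenev93} and \cite[Chapter 8]{lotov}). Regularizing a convex set by adding a ball is in the spirit of \cite{dudley,bronshtein}, and the volume of the resulting set is the \emph{Steiner potential} used by Liu, Paes Leme and Schneider \cite{liu} in contextual search.

In this paper, we use this potential to prove the rate $k^{-2/(D-1)}$ for Kamenev's rule with no smoothness assumption. To our knowledge the rate is new in this generality, and it makes the fourth part of the original proof unnecessary. Section \ref{sec:theory} replaces the first part by an explicit coupling. Section \ref{sec:algo} replaces the second by a triangular linear system, and then states the rate and the main theorem. All proofs are given in full in the Supplementary, and none relies on a result of \cite{source}.

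\section{The multilinear Gromov-Wasserstein problem and its low-dimensional structure}\label{sec:theory}

We first recall the reduction used in \cite{source}. Equip $V=\R^{d\times d}\cong\R^D$ with the Frobenius inner product, and let $\B$ be its closed unit ball.\footnote{The analysis in \cite{source} uses the $L^2$ inner product of bilinear functions on a product of two centered balls. This is a multiple of the Frobenius product, and the factor does not affect the algorithm.} Expand $m=\sum_I\alpha_I\,x_1^{i_1}\cdots x_n^{i_n}$ in coordinates, where $I=(i_1,\dots,i_n)$, and set
\[
Q_m(M)\coloneqq\sum_{I,J}\alpha_I\alpha_J\,M_{i_1j_1}\cdots M_{i_nj_n},\qquad
\Sigma^\pi\coloneqq\int xy^Td\pi,\qquad \tilde\Sigma^\mu\coloneqq\int xx^Td\mu .
\]
Expanding the square in \eqref{eq:GW} and integrating one pair $(x_l,y_l)$ at a time, we see that the cost of $\pi$ is $Q_m(\tilde\Sigma^\mu)+Q_m(\tilde\Sigma^\nu)-2Q_m(\Sigma^\pi)$. Hence
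\begin{equation}\label{eq:reduction}
\GW_m(\mu,\nu)^2=Q_m(\tilde\Sigma^\mu)+Q_m(\tilde\Sigma^\nu)+2\min_P(-Q_m),\qquad P\coloneqq\{\Sigma^\pi:\pi\in\Pi(\mu,\nu)\}.
\end{equation}
The set $P$ is a polytope, being a linear image of $\Pi(\mu,\nu)$. For a weighted sum of costs, such as the chiral one, $Q_m$ denotes the corresponding sum of polynomials and nothing below changes.

\begin{assumption}\label{assump}
The measures $\mu,\nu$ are supported in the centered ball of radius $R$. Their covariance matrices $\Gamma_\mu,\Gamma_\nu$ have all eigenvalues at least $\lambda>0$. We write $\bar\mu,\bar\nu$ for their means.
\end{assumption}

This is Assumption 1 of \cite{source}. It prevents $P$ from being too large or too thin.

\begin{lemma}\label{lem:ball}
Under Assumption \ref{assump}, we have $\bar\mu\bar\nu^T+r\B\subset P\subset R^2\B$, with $r\coloneqq\lambda^2/(4R^2)$.
\end{lemma}

The proof, in Supplementary \ref{sec:supp_theory}, perturbs the product coupling by a bilinear term. Statisticians know such perturbations from the Sarmanov family of distributions \cite{lee}.

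\section{Solving the problem with the sandwich algorithm}\label{sec:algo}

We now describe the algorithm of \cite{source} and analyze in turn its initialization (Section \ref{sec:init}), its convergence (Section \ref{sec:rate}) and its total cost (Section \ref{sec:concave}). The proofs are in Supplementary \ref{sec:supp_algo}. For a compact convex set $K\subset V$, we write $h_K(g)\coloneqq\max_{v\in K}\langle g,v\rangle$.

\begin{definition}[Queries and bounding boxes]
A \emph{query} in a unit direction $g\in V$ returns a point $v(g)\in P$ maximizing $\langle g,\cdot\rangle$, and with it the half-space $H(g)\coloneqq\{v:\langle g,v\rangle\le h_P(g)\}$. The \emph{inner box} is the convex hull of the points returned so far, and the \emph{outer box} is the intersection of the half-spaces.
\end{definition}

Since $\langle g,\Sigma^\pi\rangle=\int x^Tgy\,d\pi$, a query is a linear optimal transport problem. Orlin's algorithm \cite{orlin} solves such a problem exactly, for arbitrary costs and weights on $N+N$ points, in time $O(N^3\ln N)$ and memory $O(N^2)$. As in \cite{source}, operations on real numbers have unit cost. All ties and free choices below may be resolved arbitrarily.

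\subsection{Initialization of the bounding boxes}\label{sec:init}

The initialization \cite[Algorithms 6 and 7]{source} chooses a unit vector $e_1$ and sets $p_0=v(e_1)$. Then, for $i=1,\dots,D$:
\begin{itemize}
\item[(i)] if $i\ge2$, it chooses a unit vector $e_i$ orthogonal to $p_1-p_0,\dots,p_{i-1}-p_0$;
\item[(ii)] among the two points $v(e_i)$ and $v(-e_i)$, it calls $p_i$ one that maximizes $|\langle e_i,p_i-p_0\rangle|$.
\end{itemize}
The $2D$ queries $\pm e_i$ define the boxes $P_0^-\subset P\subset P_0^+$. If $d=1$, both boxes equal $P$ and the problem is solved, so we assume $d\ge2$ from now on.

Betke and Henk \cite{betke} used a closely related construction to estimate volumes. In place of volumes we use an inclusion: a copy of $P_0^+$, shrunk by the factor $\kappa\coloneqq1+(D+1)2^D$, fits inside $P_0^-$. This controls both boxes at once.

\begin{lemma}\label{lem:init}
If $P$ contains a ball of radius $r>0$, then $P_0^-$ contains a ball of radius $r/\kappa$, and $\diam P_0^+\le\kappa\diam P$.
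\end{lemma}

\subsection{Convergence of the bounding boxes}\label{sec:rate}

Let $F(P_k^-)$ be the set of outer unit normals to the facets of $P_k^-$. Kamenev's rule selects a direction $g_k$ attaining the \emph{gap}
\begin{equation}\label{eq:gap}
\gamma_k\coloneqq\max_{g\in F(P_k^-)}\big[h_{P_k^+}(g)-h_{P_k^-}(g)\big],
\end{equation}
and queries it:
\begin{equation}\label{eq:update}
P_{k+1}^-=\conv\big(P_k^-\cup\{v(g_k)\}\big),\qquad P_{k+1}^+=P_k^+\cap H(g_k).
\end{equation}
The next result bounds the Hausdorff distance $\Haus$ between the boxes. It doubles the exponent in \cite[Theorem 2]{source}.

\begin{theorem}\label{theo:rate}
Let $P\subset\R^D$, $D\ge2$, be compact and convex, and let $P_0^-\subset P\subset P_0^+$ be polytopes. Suppose that $\diam P_0^+\le L$ and that $P_0^-$ contains a ball of radius $\rho L>0$. Then the iteration \eqref{eq:gap}--\eqref{eq:update} satisfies
\[
\Haus(P_k^+,P_k^-)\le C\,L\,k^{-2/(D-1)}\qquad\text{for all }k\ge1,
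\]
where $C$ depends only on $D$ and $\rho$.
\end{theorem}

The proof follows the quantity
\begin{equation}\label{eq:potential}
\Phi_k\coloneqq\vol(P_k^++\B)-\vol(P_k^-+\B).
\end{equation}
When the gap is $\gamma$, this quantity is $O(\gamma)$. The next query removes from it a spherical cap of height $\gamma/2$, whose volume has order $\gamma^{(D+1)/2}$. So the gap can be of order $\gamma$ only $O(\gamma^{-(D-1)/2})$ times. The algorithm never computes $\Phi_k$.

\subsection{Complexity for a concave cost}\label{sec:concave}

Algorithm \ref{alg:main} is \cite[Algorithm 2]{source}. We run it with tolerance $\epsilon/2$ because of the factor $2$ in \eqref{eq:reduction}. We leave out the optional Frank-Wolfe post-processing, which is not counted in \eqref{eq:old} either.

\begin{algorithm}[ht]
\caption{The sandwich algorithm of \cite{source} for a concave cost}\label{alg:main}
\begin{algorithmic}[1]
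\Require $\epsilon>0$, $\mu$, $\nu$.
\State Build $P_0^-$ and $P_0^+$ as in Section \ref{sec:init}
\For{$k=0,1,2,\dots$}
\State $c^-\gets$ least value of $-Q_m$ at the points $v(g)$ found so far
\State $c^+\gets$ least value of $-Q_m$ at the vertices of $P_k^+$
\State \textbf{if} $|c^--c^+|\le\epsilon/2$ \textbf{then} leave the loop
\State Select $g_k$ by \eqref{eq:gap} and update the boxes by \eqref{eq:update}
\EndFor
\State Repeat the query that gave $c^-$, with the same deterministic solver, to recover its coupling $\pi^*$
\State\Return $\pi^*$ and its cost $Q_m(\tilde\Sigma^\mu)+Q_m(\tilde\Sigma^\nu)+2c^-$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{theo:main}
Let $\mu,\nu$ have at most $N$ atoms each and satisfy Assumption \ref{assump}, and let $-Q_m$ be concave on $P_0^+$. For $0<\epsilon\le1$, Algorithm \ref{alg:main} returns a coupling whose cost exceeds $\GW_m(\mu,\nu)^2$ by at most $\epsilon$. With $D=d^2$, it does so
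\begin{itemize}
\item[-] after $O\big(\epsilon^{-(D-1)/2}\big)$ iterations,
\item[-] in time $O\big(N^3\ln(N)\,\epsilon^{-(D-1)/2}+\epsilon^{-(D-1)(D+1/2)}\big)$,
\item[-] with memory $O\big(N^2+\epsilon^{-(D-1)D/2}\big)$.
\end{itemize}
The implied constants depend only on $d$, $m$, $R$ and $\lambda$.
\end{theorem}

Since $2(\lfloor D/2\rfloor+1)\ge D+1$, each exponent of $1/\epsilon$ is strictly smaller than its counterpart in \eqref{eq:old}. Theorem \ref{theo:main} therefore contains \cite[Theorem 3]{source}.

\begin{remark}
Our bounds are obtained by recomputing all vertices and facets from scratch at every iteration. The number of iterations does not depend on this choice. Combining it with the cost per iteration found in \cite{source} for the incremental implementation halves all three exponents in \eqref{eq:old}.
\end{remark}

\begin{remark}
If one is free to change the algorithm, a fixed net of directions also gives a polynomial scheme, in the spirit of \cite{goyal}. Let $Q_m$ be convex on $P$ and maximal at $v^*$, and write $\nabla Q_m(v^*)=\theta u$ with $\theta\ge0$ and $\|u\|=1$. If $\|g-u\|\le\delta$, then convexity and $\langle g,v^*-v(g)\rangle\le0$ give
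\[
Q_m(v^*)-Q_m(v(g))\le\theta\langle u,v^*-v(g)\rangle\le\theta\langle u-g,v^*-v(g)\rangle\le2R^2\theta\delta .
\]
Querying a $\delta$-net of the unit sphere thus reaches accuracy $\epsilon$ with $O(\epsilon^{-(D-1)})$ transport problems, whatever $\lambda$ is. This is the square of the bound in Theorem \ref{theo:main}, and it says nothing about Algorithm \ref{alg:main}.
\end{remark}

\section{Conclusion and discussion}

The complexity theorem of \cite{source} follows from an explicit coupling, a triangular system and the volume of a spherical cap. No compactness argument is involved, so all constants can be computed. The bound on the number of transport problems drops from $O(\epsilon^{-3})$ to $O(\epsilon^{-3/2})$ for planar shapes, and from $O(\epsilon^{-8})$ to $O(\epsilon^{-4})$ in three dimensions.

The exponent in Theorem \ref{theo:rate} is the optimal one for general convex bodies. We do not claim that Theorem \ref{theo:main} is optimal, since minimizing one function does not require approximating all of $P$. The experiments in \cite{source} exploit this with a different, cost-driven choice of direction. That variant is covered neither by their theorem nor by ours.

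\begin{thebibliography}{99}
\small

\bibitem{alshahrani} M. Alshahrani. Convergence rates for $\ell_p$ norm minimization in convex vector optimization. arXiv:2605.14324, 2026.

\bibitem{ararat} \c{C}. Ararat, F. Ulus and M. Umer. Convergence analysis of a norm minimization-based convex vector optimization algorithm. \emph{SIAM J. Optim.}, 34, 2024.

\bibitem{betke} U. Betke and M. Henk. Approximating the volume of convex bodies. \emph{Discrete Comput. Geom.}, 10:15--21, 1993.

\bibitem{bronshtein} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.}, 16:852--853, 1975.

\bibitem{dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10:227--236, 1974.

\bibitem{goyal} V. Goyal and R. Ravi. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. \emph{Oper. Res. Lett.}, 41:191--196, 2013.

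\bibitem{kamenev93} G. K. Kamenev. The efficiency of Hausdorff algorithms for approximating convex bodies by polytopes. \emph{Comput. Math. Math. Phys.}, 33(5):709--716, 1993.

\bibitem{kamenev96} G. K. Kamenev. An algorithm for approximating polyhedra. \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 36(4):134--147, 1996.

\bibitem{kamenev99} G. K. Kamenev. Efficient algorithms for approximation of nonsmooth convex bodies. \emph{Comput. Math. Math. Phys.}, 39(3):423--427, 1999.

\bibitem{lammel} I. Lammel and K.-H. K\"ufer. The convergence rate of the Sandwiching algorithm for convex bounded multiobjective optimization. Preprint, Optimization Online, 2023.

\bibitem{lee} M.-L. T. Lee. Properties and applications of the Sarmanov family of bivariate distributions. \emph{Comm. Statist. Theory Methods}, 25:1207--1222, 1996.

\bibitem{liu} A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2021. arXiv:2003.01703.

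\bibitem{lotov} A. V. Lotov, V. A. Bushenkov and G. K. Kamenev. \emph{Interactive Decision Maps}. Kluwer, 2004.

\bibitem{orlin} J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. \emph{Oper. Res.}, 41:338--350, 1993.

\bibitem{rote} G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing}, 48:337--361, 1992.

\bibitem{ryner} M. Ryner, J. Kronqvist and J. Karlsson. Globally solving the Gromov-Wasserstein problem for point clouds in low dimensional Euclidean spaces. In \emph{Advances in Neural Information Processing Systems}, 36, 2023.

\bibitem{source} C. Soubrier, G. Woollard, A. Warren and K. Dao Duc. Beyond Procrustes distances: a multilinear Gromov-Wasserstein distance capturing chirality. arXiv:2608.27774, 2026.

\end{thebibliography}

\begin{appendices}

\section{Proof of Section \ref{sec:theory}}\label{sec:supp_theory}

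\subsubsection*{Proof of Lemma \ref{lem:ball}}
\begin{proof}
On the supports we have $\|xy^T\|=\|x\|\,\|y\|\le R^2$, which gives $P\subset R^2\B$. Given $M\in r\B$, set
\[
d\pi\coloneqq(1+f)\,d\mu\,d\nu,\qquad f(x,y)\coloneqq(x-\bar\mu)^T\,\Gamma_\mu^{-1}M\,\Gamma_\nu^{-1}\,(y-\bar\nu).
\]
We have $|f|\le(2R)^2r/\lambda^2=1$ on the supports, and $f$ has mean zero in each variable separately. So $\pi$ is a coupling of $\mu$ and $\nu$. Since $\int x(x-\bar\mu)^Td\mu=\Gamma_\mu$ and $\int(y-\bar\nu)y^Td\nu=\Gamma_\nu$, we get $\Sigma^\pi=\bar\mu\bar\nu^T+M$.
\end{proof}

\section{Proofs of Section \ref{sec:algo}}\label{sec:supp_algo}

\subsubsection*{Proof of Lemma \ref{lem:init}}
\begin{proof}
Translate so that $p_0=0$. Steps (i) and (ii) give
\[
\langle e_i,p_j\rangle=0\quad\text{for }j<i,\qquad\qquad|\langle e_i,v\rangle|\le|\langle e_i,p_i\rangle|\quad\text{for }v\in P_0^+ .
\]
As $P_0^+$ contains a ball, $\langle e_i,p_i\rangle\ne0$. The matrix $(\langle e_i,p_j\rangle)_{1\le i,j\le D}$ is thus triangular and invertible, and $p_1,\dots,p_D$ is a basis.

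Let $v=\sum_{j\ge1}t_jp_j\in P_0^+$. Take the inner product with $e_i$ and divide by $\langle e_i,p_i\rangle$. Since $v$ and all the $p_j$ lie in $P_0^+$, we obtain $|t_i|\le1+\sum_{j>i}|t_j|$, and so $|t_i|\le2^{D-i}$ by downward induction. With $t_0\coloneqq1-\sum_{j\ge1}t_j$, the barycentric coordinates $t_0,\dots,t_D$ of $v$ are therefore all at least $-2^D$. Hence
\[
\varphi(v)\coloneqq\frac1\kappa\Big(v+2^D\sum_{j=0}^Dp_j\Big)=\sum_{j=0}^D\frac{t_j+2^D}{\kappa}\,p_j
\]
is a convex combination of $p_0,\dots,p_D$. So the homothety $\varphi$, of ratio $1/\kappa$, satisfies $\varphi(P)\subset\varphi(P_0^+)\subset P_0^-\subset P$. Both claims follow.
\end{proof}

\subsubsection*{Proof of Theorem \ref{theo:rate}}
\begin{proof}
The iteration commutes with translations and dilations. We may thus assume that $L=1$ and $\rho\B\subset P_k^-\subset P_k^+\subset\B$ for all $k$, so that $0\le\gamma_k\le1$. The inner boxes increase and the outer boxes decrease, so the sequence $\Phi_k$ of \eqref{eq:potential} is non-negative and non-increasing. Below, $C_1,C_2,C_3$ are positive and depend only on $D$ and $\rho$.

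\medskip
\emph{Step 1: the gap bounds the distance and the volume.}
Each facet inequality $\langle g,v\rangle\le b$ of $P_k^-$, with $\|g\|=1$, has $b\ge\rho$. By \eqref{eq:gap}, every $v\in P_k^+$ satisfies $\langle g,v\rangle\le b+\gamma_k\le(1+\gamma_k/\rho)\,b$. Therefore $P_k^+\subset(1+\gamma_k/\rho)P_k^-$, and also $P_k^++\B\subset(1+\gamma_k/\rho)(P_k^-+\B)$. As $P_k^-\subset\B$, these inclusions give
\begin{equation}\label{eq:upper}
\Haus(P_k^+,P_k^-)\le\gamma_k/\rho,\qquad\quad
\Phi_k\le\big((1+\gamma_k/\rho)^D-1\big)\vol(2\B)\le C_1\gamma_k .
\end{equation}

\emph{Step 2: each query removes a cap.}
Write $g=g_k$ and $\tau=\gamma_k/2$. The maxima of $\langle g,\cdot\rangle$ on the two boxes differ by $2\tau$ before the update, and both equal $h_P(g)$ after it. So one of them moves by at least $\tau$. That is, for one of the two pairs $K\subset K'$ given by $P_k^-\subset P_{k+1}^-$ and $P_{k+1}^+\subset P_k^+$, there is $p\in K'$ with $\langle g,p\rangle\ge h_K(g)+\tau$. The cap
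\[
\{p+w:\ w\in\B,\ \langle g,w\rangle>1-\tau\}
\]
lies in $K'+\B$. It misses $K+\B$, because $\langle g,\cdot\rangle>h_K(g)+1$ on it. Its volume is at least that of the inscribed cone, which has height $\tau$ and base radius $\sqrt{2\tau-\tau^2}\ge\sqrt\tau$. The change in the other box can only decrease $\Phi_k$ further, so
\begin{equation}\label{eq:drop}
\Phi_k-\Phi_{k+1}\ge C_2\,\gamma_k^{(D+1)/2}.
\end{equation}

\emph{Step 3: counting.}
Let $\eta>0$, and consider the indices $j$ with $\eta<\gamma_j\le2\eta$. At the first of them, $\Phi_j\le2C_1\eta$ by \eqref{eq:upper}. Each of them lowers $\Phi$ by at least $C_2\eta^{(D+1)/2}$ by \eqref{eq:drop}. So there are at most $(2C_1/C_2)\,\eta^{-(D-1)/2}$ of them. Summing this bound over $\eta,2\eta,4\eta,\dots$ gives
\[
\#\{j:\gamma_j>\eta\}\le C_3\,\eta^{-(D-1)/2}.
\]
For $\eta=(C_3/k)^{2/(D-1)}$ the right side equals $k$, so some $j\in\{0,\dots,k\}$ has $\gamma_j\le\eta$. Since the boxes are nested, \eqref{eq:upper} yields $\Haus(P_k^+,P_k^-)\le\Haus(P_j^+,P_j^-)\le\eta/\rho$.
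\end{proof}

\subsubsection*{Proof of Theorem \ref{theo:main}}
\begin{proof}
\emph{Accuracy.} A concave function on the convex hull of finitely many points is minimal at one of them. So at iteration $k$ we have $c^\pm=\min_{P_k^\pm}(-Q_m)$, and $c^+\le\min_P(-Q_m)\le c^-$. By \eqref{eq:reduction} and the stopping rule, the returned cost exceeds $\GW_m(\mu,\nu)^2$ by at most $\epsilon$.

\medskip
\emph{Number of iterations.} By Lemmas \ref{lem:ball} and \ref{lem:init}, Theorem \ref{theo:rate} applies with $L=2\kappa R^2$ and $\rho=r/(\kappa L)$. Let $\beta$ be a Lipschitz constant of the polynomial $Q_m$ on the ball $(R^2+L)\B$, which contains $P_0^+$. Then
\[
0\le c^--c^+\le\beta\,\Haus(P_k^+,P_k^-)\le\beta\,CL\,k^{-2/(D-1)} .
\]
The total number of queries, including the $2D$ initial ones and the final one, is thus $s=O(\epsilon^{-(D-1)/2})$, with a constant depending only on $d,m,R,\lambda$.

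\medskip
\emph{Time and memory.} Each vertex of $P_k^+$ is the unique common point of $D$ of its at most $s$ bounding hyperplanes. Each facet hyperplane of $P_k^-$ is spanned by $D$ of its at most $s$ generating points. We try all $D$-element subsets, discard the degenerate ones, and test each candidate against all the half-spaces (respectively, all the points). This lists the vertices of $P_k^+$ and the facets of $P_k^-$ in time $O(s^{D+1})$. Each list has at most $s^D$ entries, and repetitions do no harm. Scanning the first list gives $c^+$, and scanning all pairs of entries gives $g_k$ in time $O(s^{2D})$.

Adding one transport problem per query, the algorithm runs in time $O(sN^3\ln N+s^{2D+1})$ with memory $O(N^2+s^D)$. Substituting the bound on $s$ completes the proof.
\end{proof}

\end{appendices}
\end{document}
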